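# Scoring Workers Without a Model: How Many Control Questions Does an Arbitrary Crowd Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to score crowd workers whose errors may be biased and correlated in any way. Suppose that each of $m$ workers answers $\ell$ target questions, each target is shown to $r\ge 2$ workers, and the whole crowd gives $K$ answers on $n_c$ control questions with known truth. We prove that the minimax mean square error of the workers' scores is, up to universal constants, $1/k_{\rm eff}$, where

$$k_{\rm eff}=\max\big\{K/m,\ \min\{n_c,\sqrt K,\sqrt{r\ell},\ell\}\big\}.$$

A polynomial-time estimator attains this rate on a random assignment, and no adaptive scheme improves it. A control budget that does not grow with the crowd therefore suffices, even though most workers never see a control question. We also determine the minimax regret for weighting the workers' answers, and show that a pass/fail grading rule admits such a budget exactly when its VC dimension is finite.

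## 1 Introduction

A requester who combines the answers of anonymous workers needs to know how good each worker is. Control items, whose true answers are known, give this information whatever the workers do, but they use up the budget. Agreement between workers on the target items comes at no extra cost, but workers can agree and still be wrong.

Liu, Steyvers and Ihler (2013) asked how many control items should be used. For Gaussian worker models, they showed that a two-stage estimator, which scores workers on the controls alone, should spend about $\sqrt\ell$ of each worker's $\ell$ answers on controls. A joint likelihood estimator on $n_t$ targets needs only about $\ell/\sqrt{n_t}$. In their experiments, however, a misspecified joint estimator needed almost half of the budget for controls. They doubted that the question has a definitive answer, because real crowds need not follow any given model.

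Most theory for agreement-based scoring assumes that workers err independently (e.g., Dawid and Skene, 1979, Karger et al., 2014, Bonald and Combes, 2017, Shah et al., 2021). This can fail badly, as in panels of language-model judges (Kohli, 2026). The closest work to ours is that of Steinhardt et al. (2016), who combine a convex program with a number of verified ratings that is independent of the crowd size; see also Meister and Valiant (2018). They aim to recover item values or good items. Their adversaries may be adaptive, but a fixed fraction of the workers must be reliable and make independent errors. Agreement matrices can also be estimated from sparse answers by matrix completion (Cai et al., 2021, Cao et al., 2023), under low-rank assumptions and with workloads that grow with the crowd.

This paper determines the value of control items with no worker model, no reliable subgroup and no rank condition. Our upper and lower bounds match in all five budget and size parameters, without logarithmic factors. Up to a ceiling set by the other budgets, $K$ control answers from the whole crowd are worth $\sqrt K$ control answers from every worker. We then extend the result to general grading rules and to predicting the targets.

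## 2 Background

**Arbitrary Crowds.** An item is a vector $(\mu,x)\in[-1,1]\times[-1,1]^m$, where $\mu$ is its true label and $x_j$ is the answer that worker $j$ would give. Items $(\mu_i,x_i)$ are drawn independently from an arbitrary unknown distribution $P$. For example, $P$ may be uniform on the rows of a table written by an adversary. The notation does require that an answer not depend on who else sees the item, or on whether the item is a control.

The *score* of worker $j$ is

$$\theta_j=\mathbb E[\mu x_j].$$

For labels in $\{\pm1\}$, the worker's accuracy is $(1+\theta_j)/2$. Section 3.3 reduces biases, variances and confusion matrices to this case.

We use the normalized inner product $\langle u,v\rangle=\frac1m\sum_ju_jv_j$ and its norm $\|\cdot\|$. The letters $c,C$ denote positive universal constants that may change from line to line.

**Budgets.** A *procedure* reveals answers and true labels one at a time, possibly adaptively and at random. An item is a *control* if its true label is ever revealed, and a *target* otherwise. Let $\partial_i$ be the set of workers who answer item $i$. The budget $(n_c,K,\ell,r)$ allows:

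- at most $n_c$ control items, with at most $K$ answers on them in total;
- at most $r$ answers on each target, and at most $m\ell$ target answers in total.

The parameters are integers with $2\le r\le m$, $\ell\ge1$ and $1\le n_c\le K\le mn_c$. We write $k=K/m$ for the number of control answers per worker, which may be far below one.

**Random Assignment.** In a *round of width $s$*, we permute the workers uniformly at random, cut the list into $\lfloor m/s\rfloor$ consecutive blocks of size $s$, and give each block a fresh item. Our estimators use $\ell$ rounds of width $r$ for the targets. For the controls they use rounds of width $r_c=\lfloor K/n_c\rfloor$, stopping after $n_c$ items. Each worker thus answers at most $\ell$ targets and $\lceil 2k\rceil$ controls.

### 2.1 Two Scoring Algorithms

**Direct Estimator**: as in the two-stage method, only the controls are used:

$$\tilde\theta_j=\frac{m}{n_cr_c}\sum_{i\text{ control}:\ j\in\partial_i}\mu_ix_{ij}.$$

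**Envelope Estimator**: the targets are used to decide how to shrink $\tilde\theta$. By Cauchy–Schwarz, every crowd satisfies

$$\langle\theta,v\rangle^2\le\mathbb E\langle v,x\rangle^2\qquad\text{for all }v.$$

So $\theta$ lies in an ellipsoid with shape matrix $\mathbb E[xx^T]/m$. This matrix does not involve the truth and has trace at most one, so at most $1/\delta$ of its eigenvalues exceed $\delta$. The controls only have to locate $\theta$ along those axes. Shrinkage along directions learned from unlabeled agreement also appears in Kakade and Foster (2007).

The difficulty is that most pairs of workers share no item, and standard matrix concentration loses a factor $\log m$. Following the use of semidefinite programs for sparse graphs (Guédon and Vershynin, 2016), we instead seek a matrix that dominates a truncated agreement statistic. Fix $\delta$ with

$$\max\{1/m,\ 1/\ell,\ 1/\sqrt{r\ell}\}\le\delta\le1/2. \tag{1}$$

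Cut each target block into $\lfloor r/\rho\rfloor$ consecutive *panels* of size $\rho=\min\{r,\lfloor1/\delta\rfloor\}\ge2$. Number the panels $i=1,\dots,n$, and write $(\mu_i,x_i)$ for the item shown to panel $i$. Since $n\ge m\ell/(4\rho)$ and $\ell\rho\delta^2\ge1/2$,

$$\rho\delta\le1,\qquad m\le 8n\rho^2\delta^2. \tag{2}$$

For each panel, draw $\rho$ auxiliary independent uniform numbers from $\{1,\dots,m\}$. Replace the $a$-th distinct value that appears by the $a$-th member of the panel. The resulting workers $J_{i1},\dots,J_{i\rho}$ all belong to the panel, and are i.i.d. uniform on the crowd. Define

$$S_i(V)=\sum_{a\ne a'}V_{J_{ia}J_{ia'}}\,x_{iJ_{ia}}x_{iJ_{ia'}},\qquad \Psi(V)=\frac1{n\rho^2}\sum_{i=1}^n\psi\big(S_i(V+\delta I)\big),$$

where $\psi(s)=s$ for $s\le1$ and $\psi(s)=2\sqrt s-1$ for $s\ge1$. Let $\mathcal V=\{V\succeq0: V_{jj}\le1\ \forall j,\ \operatorname{tr}V\le m\delta\}$. Minimize $t\ge1$ over pairs $(M,t)$ subject to

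$$M\succeq0,\qquad M_{jj}\le t/m\ \ \forall j,\qquad \Psi(V)\le\operatorname{tr}(MV)/m+t\delta^2\ \ \forall V\in\mathcal V. \tag{3}$$

The estimate $\hat\theta$ is $M(M+\delta I)^{-1}\tilde\theta$, with entries clipped to $[-1,1]$.

Program (3) is convex, and $(0,2/\delta^2)$ is feasible. Because $\Psi$ is concave, a violated constraint can be found by concave maximization over $\mathcal V$. The ellipsoid method therefore finds, in polynomial time, a feasible pair whose $t$ is within one of the optimum. That is all the proof needs.

## 3 How many control answers are needed?

**Theorem 3.1.** *For every budget, let $k_{\rm eff}=\max\big\{k,\ \min\{n_c,\sqrt K,\sqrt{r\ell},\ell\}\big\}$.*

*(i). On the random assignment, a polynomial-time estimator satisfies $\mathbb E\|\hat\theta-\theta\|^2\le C/k_{\rm eff}$ for every $P$.*

*(ii). For every procedure, adaptive or not, some $P$ with labels and answers in $\{\pm1\}$ gives $\mathbb E\|\hat\theta-\theta\|^2\ge c/k_{\rm eff}$.*

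**Remarks.** (i). Direct scoring has error of order $1/k$, so $k_{\rm eff}$ is the effective number of controls per worker. In a large crowd, error $\varepsilon$ needs of order $1/\varepsilon$ control items, $1/\varepsilon^2$ control answers in total, and a load $\ell$ of order $\max\{1/\varepsilon,\,1/(r\varepsilon^2)\}$. These amounts also suffice.

(ii). Put $\Lambda_0=\min\{\ell,\sqrt{r\ell}\}$ and suppose $m,n_c\ge\Lambda_0$. The error falls as $K^{-1/2}$ until $K=\Lambda_0^2$. It then stays at order $1/\Lambda_0$ until $K=m\Lambda_0$, after which direct scoring is optimal. With $n_t\approx m\ell/r$ targets, this plateau starts at

$$k^*=\Lambda_0^2/m\approx\ell^2/\max\{m,n_t\}$$

control answers per worker.

(iii). When $m=n_t$, as in Theorem 3.4 of Liu et al. (2013), we have $r\approx\ell$. Then $\ell$ control items with $\ell$ answers each give error of order $1/\ell$. This is the rate obtained by knowing the truth of every item.

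### 3.1 Upper Bound

We start with the noise contributed by the controls.

**Lemma 3.2.** *For a fixed symmetric matrix $0\preceq G\preceq I$,*

$$\mathbb E\|G(\tilde\theta-\theta)\|^2\le 1/n_c+2\operatorname{tr}(G^2)/K.$$

*Proof.* The variable $\langle v,\tilde\theta\rangle$ is the average over control items of $Z_i=r_c^{-1}\sum_{j\in\partial_i}v_j\mu_ix_{ij}$. Given the item, $Z_i$ is the mean of a sample without replacement. Hence $\mathbb EZ_i=\langle v,\theta\rangle$ and $\mathbb EZ_i^2\le\mathbb E\langle v,x\rangle^2+\|v\|^2/r_c$.

Different rounds are independent. Within a round, the covariance of $Z_i$ and $Z_{i'}$ is that of the means of two disjoint samples from $(v_j\theta_j)_j$, which is nonpositive. As $n_cr_c\ge K/2$,

$$\operatorname{Var}\langle v,\tilde\theta\rangle\le\mathbb E\langle v,x\rangle^2/n_c+2\|v\|^2/K.$$

Sum over $v=Ge$ with $e$ in an orthonormal basis, and use $\|Gx\|\le1$. $\square$

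Next we treat a single panel. Define

$$\omega(s)=\min\{s^2,\sqrt{|s|}\},\qquad \phi(s)=\operatorname{clip}(s)+1152\,\omega(s),$$

where $\operatorname{clip}$ is the projection onto $[-1,1]$.

**Lemma 3.3.** *(i). If $S$ is a polynomial of degree at most two in a Gaussian vector, then $\psi(\mathbb ES)\le\mathbb E\phi(S)$.*

*(ii). Let $u_1,\dots,u_\rho$ be i.i.d. and bounded, with $\rho\ge2$. Put $S=\sum_{a\ne a'}u_au_{a'}$, $f=\rho|\mathbb Eu_1|$ and $b=\rho\,\mathbb E[u_1^2e^{u_1^2/32}]$. With $\lambda=1/(64\cdot1153)$,*

$$\log\mathbb Ee^{\lambda\phi(S)}\le C(f^2+b^2),\qquad \log\mathbb Ee^{-\lambda\psi(S)}\le-c\min\{f,f^2\}+Cb^2.$$

*Proof.* (i). Let $s=(\mathbb ES^2)^{1/2}$. Gaussian hypercontractivity gives $\mathbb ES^4\le81s^4$ (Janson, 1997). By Paley–Zygmund, $\Pr(|S|\ge s/2)\ge1/144$, so $\mathbb E\omega(S)\ge\omega(s)/576$. The difference $\psi(\mathbb ES)-\mathbb E\operatorname{clip}(S)$ is at most $\mathbb E[S-\operatorname{clip}(S)]\le s^2$. For $s\ge1$ it is also at most $\psi(s)+1=2\sqrt s$. It is therefore at most $2\omega(s)\le1152\,\mathbb E\omega(S)$.

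(ii). By symmetry, assume $\mathbb Eu_1\ge0$. Write $S=h^2-q$, where $h=\sum u_a$ and $q=\sum u_a^2$. Note that $f^2/2\le\mathbb ES\le f^2$. For $|\zeta|\le1$ and real $u$ we have $e^{\zeta u+u^2/64}\le1+\zeta u+Cu^2e^{u^2/32}$. Hence

$$\mathbb Ee^{\zeta h+q/64}\le e^{\zeta f+Cb}. \tag{4}$$

We also claim that

$$\mathbb E\big[S^2e^{|h|+q/64}\big]\le C(f^4+b^2)\qquad\text{if }f,b\le1. \tag{5}$$

To see this, tilt each $u_a$ by $e^{\pm u+u^2/64}$. The normalizing constant is at least $e^{-1}$ by Jensen's inequality, and its $\rho$-th power is at most $C$ by (4). Since $|u(e^{\pm u+u^2/64}-1)|\le Cu^2e^{u^2/32}$, the tilted mean satisfies $\rho|m_1|\le C(f+b)$. The tilted second moment satisfies $\rho m_2\le Cb$. Expanding $S^2$ bounds its tilted expectation by

$$(\rho m_1)^4+4(\rho m_1)^2\rho m_2+2(\rho m_2)^2\le C(f^4+b^2).$$

Adding the two signs proves (5).

For the first inequality, note that $|\phi(s)|\le1153\min\{|s|,\sqrt{|s|}\}$ and $\phi(s)\le s+1153s^2$. Since $\sqrt{|S|}\le1+|h|+q$, we have $\lambda|\phi(S)|\le1+|h|+q/64$. If $\max\{f,b\}\ge1$, the claim follows from (4). Otherwise $e^z\le1+z+z^2e^{\max\{z,0\}}$ and (5) give $\mathbb Ee^{\lambda\phi(S)}\le1+C(f^2+b^2)$.

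For the second inequality, note that $\psi(s)\ge s-s^2$, $|\psi(s)|\le|s|$ and $-\psi(S)\le q$. For $f,b\le1$, the same expansion gives

$$\mathbb Ee^{-\lambda\psi(S)}\le1-\lambda f^2/2+C(f^4+b^2).$$

This proves the claim when $f,b\le\epsilon$, for a small universal $\epsilon$.

In general, $\psi(S)\ge\psi(h^2)-q\ge2\gamma h-\gamma^2-q$ for every $\gamma\in[0,1]$. Taking $\gamma=\min\{f,1\}$ and using (4),

$$\log\mathbb Ee^{-\lambda\psi(S)}\le-\lambda\min\{f,f^2\}+Cb.$$

If $b>\epsilon$, use $b\le b^2/\epsilon$. If $f>\epsilon$, use $Cb\le\lambda\epsilon^2/2+C'b^2$ and $\epsilon^2\le\min\{f,f^2\}$. $\square$

Panels in the same round are dependent. The following known inequality handles this (Carlen et al., 2006, Barthe et al., 2011). We include its short proof.

**Lemma 3.4.** *If $F_1,F_2,\dots$ are finitely many positive functions of a uniform permutation $\pi$ that depend on disjoint sets of positions, then $\mathbb E\prod_iF_i\le\prod_i(\mathbb EF_i^2)^{1/2}$.*

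*Proof.* Let $\mathcal Lu(\pi)=\sum_\tau[u(\pi\tau)-u(\pi)]$, summed over transpositions, and let $u_i=e^{s\mathcal L}F_i^2$. Since $\sum_\tau u(\pi\tau)=\sum_\tau u(\tau\pi)$, each $u_i$ depends on the same positions as $F_i$. A transposition of positions therefore changes at most two of the $u_i$. By the AM–GM inequality, $U=\prod_i\sqrt{u_i}$ satisfies $\partial_sU\ge\mathcal LU$. So $\mathbb EU$ is nondecreasing in $s$, and we compare $s=0$ with $s\to\infty$. $\square$

We now pass to all test matrices at once, using Gaussian smoothing as in Audibert and Catoni (2011) and Oliveira (2016). Define the unobserved quantities

$$T=\frac1{nm}\sum_{i=1}^nx_ix_i^T,\qquad\bar\theta=\frac1n\sum_{i=1}^n\mu_ix_i.$$

**Lemma 3.5.** *Fix the target items. With probability at least $1-2e^{-m}$, both of the following hold.*

*(i). $\Psi(V)\le C\big(\operatorname{tr}(TV)/m+\delta^2\big)$ for all $V\in\mathcal V$.*

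*(ii). $\Psi(gg^T)\ge c\,\delta\langle\bar\theta,g\rangle-C\delta^2$ for all $g$ with $gg^T\in\mathcal V$.*

*Proof.* For fixed $v\in\mathbb R^m$, Lemma 3.3(ii) applies to $S_i(vv^T)$ with

$$f_i=\rho|\langle v,x_i\rangle|,\qquad b_i\le\rho\kappa(v),\qquad\text{where }\kappa(v)=\tfrac1m\textstyle\sum_jv_j^2e^{v_j^2/32}.$$

For $\chi\in\{\phi,-\psi\}$, let

$$Y_i(v)=\lambda\chi(S_i(vv^T))-\log\mathbb Ee^{\lambda\chi(S_i(vv^T))},\qquad Y=\textstyle\sum_iY_i.$$

Apply Lemma 3.4 in each round to $F_i=\mathbb E[e^{Y_i(v)/2}\mid\pi]$, for which $\mathbb EF_i^2\le1$. This gives $\mathbb Ee^{Y(v)/2}\le1$. By Markov's inequality, with probability at least $1-2e^{-m}$,

$$\int e^{Y(v)/2}\,d\mathcal N(0,\delta I)(v)\le e^m\qquad\text{for both choices of }\chi.$$

Work on this event. The variational inequality $\mathbb E_\nu F\le\mathrm{KL}(\nu\|\nu_0)+\log\mathbb E_{\nu_0}e^F$ gives, for every $g\in\mathbb R^m$,

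$$\mathbb E_{v\sim\mathcal N(g,\delta I)}Y(v)\le2m+m\|g\|^2/\delta.$$

For (i), average this over $g\sim\mathcal N(0,V)$. For (ii), keep $g$ fixed. In both cases (2) gives $\mathbb E_vY\le3m\le24n\rho^2\delta^2$.

In both cases $v$ is also Gaussian, with $\mathbb Ev_j^2\le3/2$ and $\mathbb E\|v\|^2\le2\delta$. The $L^2$ norm of $v_j^2e^{v_j^2/32}$ is at most $(\mathbb Ev_j^8\,\mathbb Ee^{v_j^2/8})^{1/4}\le C\,\mathbb Ev_j^2$. Minkowski's inequality then gives $\mathbb E_v\kappa(v)^2\le C\delta^2$.

For (i), we have $S_i(V+\delta I)=\mathbb E_vS_i(vv^T)$. Both parts of Lemma 3.3 give

$$\Psi(V)\le\frac1{n\rho^2}\sum_i\mathbb E_v\phi(S_i(vv^T))\le C\big(\mathbb E_v\langle v,Tv\rangle+\delta^2\big).$$

Moreover $\mathbb E_v\langle v,Tv\rangle\le\operatorname{tr}(TV)/m+\delta/m$, and $\delta/m\le\delta^2$.

For (ii), concavity of $\psi$ and Lemma 3.3(ii) give

$$\Psi(gg^T)\ge\frac1{n\rho^2}\sum_i\mathbb E_v\psi(S_i(vv^T))\ge\frac c{n\rho^2}\sum_i\mathbb E_v\min\{f_i,f_i^2\}-C\delta^2.$$

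Since $\rho\delta\le1$, we have $\min\{f_i,f_i^2\}\ge\rho\delta f_i-\rho^2\delta^2$. Finally, $\mathbb E_vf_i\ge\rho\mu_i\langle g,x_i\rangle$. $\square$

*Proof of Theorem 3.1(i).* Let $\Lambda=\min\{n_c,\sqrt K,\sqrt{r\ell},\ell\}$. If $\Lambda\le k$, use $\tilde\theta$, whose error is at most $3/k$ by Lemma 3.2. If $k<\Lambda<2$, output zero. Otherwise $k<\sqrt K$, so $\sqrt K<m$ and $\delta=1/\Lambda$ satisfies (1). In this case use the envelope estimator.

On the event of Lemma 3.5, the pair $(CT,C)$ is feasible in (3), so the computed pair has $t\le C$. Put

$$z=(M+\delta I)^{-1}\bar\theta,\qquad Q=\langle\bar\theta,z\rangle=\langle z,Mz\rangle+\delta\|z\|^2.$$

We claim that $Q\le C$. Suppose $Q\ge1$. By Cauchy–Schwarz, $|(Mz)_j|\le(M_{jj}\,z^TMz)^{1/2}\le\sqrt{tQ}$. Since $\delta z=\bar\theta-Mz$, the vector $g=\delta z/(2\sqrt{tQ})$ satisfies

$$|g_j|\le1,\qquad\|g\|^2\le\delta,\qquad\langle g,Mg\rangle\le\delta^2,\qquad\langle\bar\theta,g\rangle=\delta\sqrt{Q/(4t)}.$$

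Thus $gg^T\in\mathcal V$. Comparing Lemma 3.5(ii) with (3) gives $c\sqrt{Q/(4t)}-C\le1+t$, which proves the claim.

With $G=M(M+\delta I)^{-1}$, the error before clipping is

$$G\tilde\theta-\theta=G(\tilde\theta-\theta)+(I-G)(\bar\theta-\theta)-\delta z.$$

The matrix $G$ and the event are independent of the control data, and $\operatorname{tr}G^2\le t/\delta$. So Lemma 3.2 bounds the first term. The second has expected squared norm at most $1/\ell$, because $\bar\theta$ is an equally weighted average over at least $\ell$ independent items. The third has squared norm at most $\delta Q$. Clipping cannot increase the error, and it bounds the loss by 4 off the event. Therefore

$$\mathbb E\|\hat\theta-\theta\|^2\le C\Big(\frac1{n_c}+\frac1{\delta K}+\frac1\ell+\delta+e^{-m}\Big)\le C\delta.\qquad\square$$

### 3.2 Lower Bound

Two kinds of crowd account for the whole rate: cliques whose members answer identically, and independent workers who are barely better or worse than chance. The next result implies Theorem 3.1(ii) on taking $\Lambda=k_{\rm eff}$.

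**Theorem 3.6.** *For every $\Lambda\ge k_{\rm eff}$, there is a finite family of distributions $P_\sigma$ on $\{\pm1\}^{1+m}$ with $\theta_j^2\ge c/\Lambda$ for all $j$ and the following property. For uniformly random $\sigma$, every procedure gets the sign of $\theta_j$ wrong for at least $m/8$ workers in expectation.*

*Proof.* We use Assouad's method, in a form that allows adaptivity. Divide the workers into $p\le m$ groups whose sizes differ by at most one. For $\sigma\in\{\pm1\}^p$, the scores in group $a$ will have sign $\sigma_a$. All the $P_\sigma$ will have the same support.

Let $\sigma^a$ be $\sigma$ with coordinate $a$ flipped. Let $L_{ia}$ be the ratio of the $P_{\sigma^a}$- and $P_\sigma$-probabilities of the entries of item $i$ that have been revealed when the procedure stops. It suffices to show, for every $\sigma$, that

$$L_{ia}\ge1/3,\qquad\Delta:=\sum_{i,a}\mathbb E_\sigma(L_{ia}-1)^2\le p/2. \tag{6}$$

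Indeed, the likelihood ratio of the whole run is $\prod_iL_{ia}$. Also $\mathbb E_\sigma L_{ia}=1$, because $L_{ia}$ is the likelihood ratio of the run when only the law of item $i$ is changed. For $L\ge1/3$ we have $-\log L\le1-L+(L-1)^2$. So the KL divergence between runs under $\sigma$ and $\sigma^a$, averaged over $a$, is at most $1/2$. By Pinsker's inequality the average total variation is at most $1/2$, and the average probability of a wrong sign is at least $1/4$. Each group has at least $m/(2p)$ members, which gives $m/8$.

We have $\Lambda\ge\max\{k,1\}$, and at least one of the following two cases holds.

*Cliques: $\Lambda\ge\min\{n_c,\sqrt K\}$.* Take $p=\min\{m,\lceil\Lambda\rceil\}$ and $\beta^2=1/(8\Lambda)$. Draw $z\in\{\pm1\}^p$ uniformly, let all of group $a$ answer $z_a$, and set

$$\mathbb E[\mu\mid z]=\tfrac12\sin\Big(\beta\sum_a\sigma_az_a\Big).$$

Given the answers of a set $A$ of groups, the conditional mean of $\mu$ is

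$$e=\tfrac12\sin\Big(\beta\sum_{a\in A}\sigma_az_a\Big)(\cos\beta)^{p-|A|}.$$

In particular, workers in group $a$ have score $\frac12\sigma_a\sin\beta\,(\cos\beta)^{p-1}$. This has magnitude at least $\beta/3$, since $p\beta^2\le1/4$.

The revealed entries of a target have probability $2^{-|A|}$. Those of a control have probability $2^{-|A|-1}(1+\mu e)$. We have $|e|\le1/2$, and flipping $\sigma_a$ moves $e$ by at most $\beta$. Hence $L_{ia}\ge1/3$ and $|L_{ia}-1|\le2\beta$, with $L_{ia}=1$ unless $i$ is a control answered by group $a$. This gives $\Delta\le4\beta^2\min\{K,pn_c\}$. Either $n_c\le\Lambda$, or $K\le\Lambda\min\{\Lambda,m\}\le p\Lambda$. In both cases (6) follows.

*Weak workers: $\Lambda\ge\min\{\ell,\sqrt{r\ell}\}$.* Take $p=m$ and $\beta^2=c_0/\Lambda$, with $c_0=1/2500$. Let $\mu$ be a uniform sign. Given $\mu$, let the answers be independent with $\mathbb E[x_j\mid\mu]=\beta\sigma_j\mu$, so that $\theta_j=\beta\sigma_j$. For $j\notin\partial_i$ we have $L_{ij}=1$. For $j\in\partial_i$,

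$$L_{ij}=\frac{1-\beta\sigma_jx_{ij}e_{ij}}{1+\beta\sigma_jx_{ij}e_{ij}},$$

where $e_{ij}$ is the $P_\sigma$-conditional mean of $\mu_i$ given the other revealed entries of the item. Hence $L_{ij}\ge1/3$ and $(L_{ij}-1)^2\le16\beta^2e_{ij}^2$. If $\ell\le r$, then $|e_{ij}|\le1$ already gives $\Delta\le16\beta^2(K+m\ell)\le32c_0m$.

If $\ell>r$, then $\Lambda\ge\sqrt{r\ell}\ge r$, so $\beta^2r\le1$. Put $D_i=\sum_{j\in\partial_i}(\sigma_jx_{ij}-\beta\mu_i)$. Given all the true labels, its terms are martingale differences in the order in which they are revealed. Thus $\sum_i\mathbb ED_i^2\le K+m\ell$. On a target,

$$|e_{ij}|=\Big|\tanh\Big(\operatorname{artanh}(\beta)\sum_{j'\in\partial_i\setminus\{j\}}\sigma_{j'}x_{ij'}\Big)\Big|\le2\beta(|D_i|+\beta r+1),$$

so $e_{ij}^2\le12\beta^2(D_i^2+2r)$. Each target has at most $r$ answers, and therefore

$$\Delta\le16\beta^2\big[K+36\beta^2r(K+m\ell)\big]\le(592c_0+576c_0^2)m\le m/2.\qquad\square$$

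**Remarks.** The second family is the one-coin Dawid–Skene model. The ceiling $\Lambda_0$ thus applies even when workers are known to be independent. Once $n_c\ge\Lambda_0$ and $K\ge\Lambda_0^2$, assuming that model improves the minimax error by at most a constant factor.

### 3.3 General Grading Rules

Now let the score be $\theta_j=\mathbb E\,\Gamma(\mu,x_j)$ for a grading rule $\Gamma$. Suppose $\Gamma$ is a sum of $d$ products, each of a function of $\mu$ and a function of $x_j$, with all factors bounded by one. Applying Theorem 3.1 to each product, on the same data, gives error $Cd^2/k_{\rm eff}$. This covers biases, squared errors and the joint frequencies in a confusion matrix.

Exact-match accuracy on any countable alphabet has error $C/k_{\rm eff}$. Indeed, $\mathbf 1\{\mu=x_j\}=\mathbb E_\xi[\xi(\mu)\xi(x_j)]$ for independent uniform signs $\xi(\cdot)$, and we may average the estimator over $\lceil k_{\rm eff}\rceil$ draws of $\xi$.

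For pass/fail rules there is a complete characterization. Let $\Gamma:\mathcal Y\times\mathcal X\to\{0,1\}$, where the set of truths $\mathcal Y$ and the set of answers $\mathcal X$ are countable. Call $\Gamma$ *scalable* if, for every $\varepsilon>0$, one fixed budget $(n_c,K,\ell,r)$ attains error at most $\varepsilon$ for all large $m$ and all $P$.

**Theorem 3.7.** *The rule $\Gamma$ is scalable if and only if the class $\{\Gamma(y,\cdot):y\in\mathcal Y\}$ has finite VC dimension. If the dimension is infinite, the minimax error is at least $(1-K/m)/4$, whatever $\ell$ and $r$ are.*

*Proof.* Suppose the dimension is at most $d$, with $d\ge1$. Show each item to an additional pilot sample of $u$ i.i.d. uniform workers. By Sauer's lemma, the class has at most $N=(u+1)^d$ patterns on their answers. Using only those answers, choose truths $y_1,\dots,y_N$ that represent all the patterns. Let $a^*$ be the first index whose pattern is that of $\mu$.

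Any member of the class that agrees with a fixed member on $u$ i.i.d. points has expected disagreement probability at most $Cd\log(u+1)/u$ with it (Blumer et al., 1989). Apply this, given the item, to the answer of a uniform worker. The scores

$$\theta'_j=\mathbb E\,\Gamma(y_{a^*},x_j)=\sum_{a=1}^N\mathbb E\big[\mathbf 1\{a^*=a\}\,\Gamma(y_a,x_j)\big]$$

then satisfy $\|\theta'-\theta\|^2\le Cd\log(u+1)/u$.

For each $a$, regard $\mathbf 1\{a^*=a\}$ as the truth and $\Gamma(y_a,x_j)$ as the answer of worker $j$. These are i.i.d. items in the sense of Section 2. Given the pilot, each entry is observed whenever the original entry is. Theorem 3.1 with $r=2$ and $n_c=K=\ell$ estimates $\theta'$ with error $CN^2/\sqrt K$. The pilots multiply the answer budgets by at most $u+1$. Choosing first $u$ and then $K$ large proves scalability.

If the dimension is infinite, take $2m$ shattered answers $o_j^{\pm}$. For each $v\in\{\pm1\}^m$, choose a truth $y(v)$ that accepts $o_j^{v_j}$ and rejects $o_j^{-v_j}$ for every $j$. Fix hidden uniform signs $\sigma$. For each item, draw $z\in\{\pm1\}^m$ uniformly, and set $x_j=o_j^{z_j}$ and $\mu=y((\sigma_jz_j)_j)$. Then $\theta_j=\mathbf 1\{\sigma_j=1\}$.

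Flipping $\sigma_j$ does not change the probability of any run in which worker $j$ answers no control. Every run therefore leaves at least $m-K$ scores with posterior variance $1/4$. $\square$

## 4 Predicting the Target Items

Scores are usually a means of combining answers. Suppose a new item is shown to a uniform set $\partial$ of $r$ workers. A *weighted rule* $w=(w^0,w^1)\in\mathbb R^{2m}$ predicts

$$\hat\mu=\sum_{j\in\partial}(w_j^0+w_j^1x_j).$$

This class includes the bias-corrected averages of Liu et al. (2013). The *regret* of $w$ is its mean square error minus that of the best weighted rule for $P$.

**Theorem 4.1.** *Let $r\le m/2$, $k\le\ell$ and $0<v_0\le1$. Consider all $P$ with $\operatorname{Var}(x_j)\ge v_0$ for every $j$. The minimax expected regret of procedures that output a weighted rule lies between*

$$c\min\{1,r/k_{\rm eff}\}\qquad\text{and}\qquad C(v_0)\min\{1,r/k_{\rm eff}\}.$$

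*The upper bound is attained in polynomial time on the random assignment.*

*Proof.* Keep the factor $1/m$ in the inner product on $\mathbb R^{2m}$. Let $\varphi$ have entries $(1,x_j)$ for $j\in\partial$ and zeros elsewhere, and put

$$\Sigma=\tfrac mr\mathbb E[\varphi\varphi^T]=\tfrac{m-r}{m-1}D+\tfrac{r-1}{m-1}\Sigma_0,\qquad\eta=\tfrac mr\mathbb E[\mu\varphi]=(\mathbb E\mu,\theta_j)_j.$$

Here $\Sigma_0$ is the second-moment matrix of $(1,x_j)_{j\le m}$, and $D$ consists of its $2\times2$ diagonal blocks. Each block has determinant at least $v_0$ and trace at most 2. Hence $\Sigma\succeq\alpha I$ with $\alpha=v_0/4$. Write $\|w\|_\Sigma^2=\langle w,\Sigma w\rangle$. The best rule is $w^*=\Sigma^{-1}\eta$, the regret of $w$ is $r\|w-w^*\|_\Sigma^2$, and $r\|w^*\|_\Sigma^2\le1$.

*Upper bound.* Constants in this part may depend on $v_0$. If $k_{\rm eff}\le r$, output zero. Otherwise $r<k_{\rm eff}\le\ell$. Estimate $\theta$ using the controls and $\lfloor\ell/2\rfloor$ target rounds, and estimate $\mathbb E\mu$ by the mean control label. This gives $\hat\eta$ with $\mathbb E\|\hat\eta-\eta\|^2\le C/k_{\rm eff}$. For $\bar w=\Sigma^{-1}\hat\eta$ and $B=\|\bar w\|_\Sigma^2$, it follows that

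$$r\,\mathbb E\|\bar w-w^*\|_\Sigma^2\le Cr/k_{\rm eff},\qquad r\,\mathbb EB\le C. \tag{7}$$

We approximate $\bar w$ using the other $\ell'=\lceil\ell/2\rceil$ rounds, by averaged stochastic gradient descent (cf. Lacoste-Julien et al., 2012). Number these rounds from $t_0=\lceil32r/\alpha\rceil$. Let $A_t$ be $m/r$ times the average of $\varphi\varphi^T$ over round $t$. Then $\mathbb EA_t=\Sigma$. Also $0\preceq A_t\preceq4rI$, because the blocks in a round are disjoint. Starting from $w_{t_0}=0$, set

$$w_{t+1}=w_t-\gamma_t(A_tw_t-\hat\eta),\qquad\gamma_t=\frac4{\alpha t}\le\frac1{8r}.$$

Condition on $\hat\eta$, and put $a_t=\mathbb E\|w_t-\bar w\|^2$ and $s_t=\mathbb E\|w_t-\bar w\|_\Sigma^2$. Since $\mathbb EA_t^2\preceq4r\Sigma$,

$$a_{t+1}\le a_t-2\gamma_ts_t+8r\gamma_t^2(s_t+B)\le\Big(1-\frac2t\Big)a_t-\frac{2s_t}{\alpha t}+\frac{128rB}{\alpha^2t^2}.$$

Multiply by $t(t-1)$ and sum, using $a_{t_0}\le B/\alpha$ and $\sum_t(t-1)\ge\ell'^2/2$. The average $\hat w$ of the $w_t$, with weights proportional to $t-1$, satisfies

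$$\mathbb E\|\hat w-\bar w\|_\Sigma^2\le B\Big(\frac{t_0^2}{\ell'^2}+\frac{128r}{\alpha\ell'}\Big)\le\frac{CBr}{\ell}.$$

Together with (7), this bounds the expected regret by $Cr/k_{\rm eff}$.

*Lower bound.* Use the families of Theorem 3.6 with $\Lambda=\max\{k_{\rm eff},r\}$. In both, all labels and answers have mean zero and variance one. So $\Sigma\succeq I/2$, and the optimal offsets vanish.

For a clique of size $s$, the optimal slope is $\theta_j/[1+(r-1)(s-1)/(m-1)]$. The denominator is at most 2, because $s-1\le(m-1)/p$ and $p\ge r$. For weak workers, the optimal slope is $\theta_j/[1+(r-1)\beta^2]$, and the denominator is again at most 2. In expectation, at least $m/8$ estimated slopes have the wrong sign. The expected regret is thus at least $cr/\Lambda$. $\square$

**Remarks.** (i). When $m\ge\sqrt{r\ell}$ and $r\le\ell$, about $r\ell$ control answers in total give regret of order $\sqrt{r/\ell}$. Improving this order takes more than $\sqrt{r\ell}$ control answers per worker on average.

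(ii). The scores can also be used in the two-stage rule for the bias-variance model, for any $r$. With unlimited controls, that rule takes the inverse-variance weighted mean of the $x_j-b_j$, where $b_j=\mathbb E[x_j-\mu]$ and $\sigma_j^2=\operatorname{Var}(x_j-\mu)$. Suppose all $\sigma_j^2\ge v_0$, and plug in the estimates of Section 3.3, clipped to the possible ranges. The prediction changes by at most $C(v_0)$ times the average parameter error over $\partial$. Its mean square distance from the unlimited-control prediction is therefore at most $C(v_0)/k_{\rm eff}$, whether or not the Gaussian model is true.

## 5 Conclusion

The value of control questions can be determined without a model of the workers. Agreement on the targets confines the scores to a few directions, and the controls locate them along those directions. In a large crowd, about $\ell\min\{r,\ell\}$ control answers in total reach a plateau that even the Dawid–Skene assumptions do not improve.

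The guarantees are averages over workers and do not certify any particular worker. The constants in our proofs are large, and we have not tested the estimator on data. Faster algorithms, and workers who can react to the assignment, are natural next questions.
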